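# On Spectral Clustering: A short proof of the Ng–Jordan–Weiss theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng, Jordan and Weiss gave four assumptions under which their spectral clustering algorithm maps the data close to $k$ orthonormal vectors, one for each cluster. The existing proofs view the normalized affinity matrix as a perturbation of a block-diagonal matrix and appeal to a theorem on the stability of eigenspaces. We give a direct proof, about a page long, whose only outside tools are the spectral theorem and the singular value decomposition. Its main step is to apply the graph Laplacian to the indicator vector of a cluster. The proof also shows that one of the four assumptions can be dropped, that another can be weakened, and that the bound can be improved by a factor of order $k$.

## 1 Introduction

Spectral clustering embeds a data set in $\mathbb{R}^k$ using $k$ eigenvectors of an affinity matrix, and then groups the embedded points. The main theorem of Ng, Jordan and Weiss [8, Theorem 2] explains why this can work. If every cluster has internal eigengap at least $\delta$, and the interaction between clusters has size $\epsilon$, then the mean squared distance of the embedded points from $k$ orthonormal centers is of order $\epsilon^2/\delta^2$.

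The theorem is stated in [8] without proof. The most concise proof we know is that of Arias-Castro [1, Appendix A], which draws on arguments communicated by Ng and on work of Chen and Lerman [3]. It follows the plan outlined in [8]: analyze the matrix $\hat L$ that would result if the clusters did not interact, bound its distance from the actual matrix $L$, and apply an eigenspace perturbation theorem, in this case that of Zwald and Blanchard [12].

A second line of work, begun by Peng, Sun and Zanetti [9] and simplified by Macgregor and Sun [5], expands the degree-weighted indicators of the clusters in the eigenbasis of $L$ and examines their Rayleigh quotients. Mizutani [7] carries this through to the normalized embedding of [8]. These arguments are elementary, but their bounds on the squared error are *linear* in the ratio of interaction to eigengap. They therefore do not give the quadratic bound of [8].

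We show that the elementary route reaches the full theorem if the Rayleigh quotient of each indicator is replaced by its *residual*. The residual can be written down exactly and bounded in one line. The matrix $L-\hat L$ never appears in the proof.

## 2 Algorithm

Let $A$ be a symmetric $n\times n$ matrix with nonnegative entries and positive row sums $d_j=\sum_l A_{jl}$. In [8], $A$ has zero diagonal and $A_{jl}=\exp(-\|s_j-s_l\|^2/2\sigma^2)$ for data points $s_1,\dots,s_n$, but this form plays no role here. The algorithm of [8] is as follows.

1. Put $D=\operatorname{diag}(d_1,\dots,d_n)$ and $L=D^{-1/2}AD^{-1/2}$.
2. Take any orthonormal eigenbasis $x_1,\dots,x_n$ of $L$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $X=[x_1\cdots x_k]$.
3. Write row $j$ of $X$ as $t_jy_j$, where $t_j\ge0$ and $y_j\in\mathbb{R}^k$ is a unit vector. (For a zero row, any unit vector will do.)
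4. Divide $y_1,\dots,y_n$ into $k$ groups, for instance by K-means, and divide the data accordingly.

The theorem concerns the vectors $y_j$ produced in step 3.

## 3 Analysis of algorithm

Fix a partition of $\{1,\dots,n\}$ into clusters $S_1,\dots,S_k$ of sizes $n_1,\dots,n_k$. For $j\in S_i$, split the degree $d_j$ into its inside and outside parts,

$$\hat d_j=\sum_{l\in S_i}A_{jl},\qquad e_j=\sum_{l\notin S_i}A_{jl}.$$

As is implicit in [8], we take $n_i\ge2$ and $\hat d_j>0$. Let $\hat A$ be $A$ with all entries between different clusters set to zero. Put $\hat D=\operatorname{diag}(\hat d_1,\dots,\hat d_n)$ and $\hat L=\hat D^{-1/2}\hat A\hat D^{-1/2}$.

The block $\hat L^{(ii)}$ belonging to $S_i$ is similar to a stochastic matrix, so its eigenvalues lie in $[-1,1]$. The largest is $1$, with eigenvector $(\hat d_j^{\,1/2})_{j\in S_i}$.

Finally, let $\mathbf 1_i$ be the indicator vector of $S_i$, and define

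$$v_i=\sum_{j\in S_i}d_j,\qquad u_i=\frac{D^{1/2}\mathbf 1_i}{\sqrt{v_i}},\qquad U=[u_1\cdots u_k].$$

The columns of $U$ are orthonormal. Note that they are built from the full degrees $d_j$.

### 3.1 Informal discussion: Clusters that do not interact

Suppose that every $e_j$ is zero and every cluster is connected. Then $\lambda_{k+1}<1$, and $(I-L)u_i=0$ for each $i$. These two facts force $X$ and $U$ to have the same column space, so $X=UR$ for an orthogonal matrix $R$. For $j\in S_i$, row $j$ of $X$ is then a positive multiple of row $i$ of $R$, and step 3 removes the multiple.

Both facts can be checked directly when the clusters interact. The first persists because adding edges can only increase the quadratic form of a Laplacian. The second holds approximately because $(D-A)\mathbf 1_i$ involves only the edges that leave $S_i$.

### 3.2 The general case

We recall the assumptions of [8]. The first says that no cluster is easy to split.

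**Assumption A1.** For some $\delta>0$, the second largest eigenvalue of every $\hat L^{(ii)}$ is at most $1-\delta$.

The next two limit the interaction between clusters, first pair by pair and then point by point.

**Assumption A2.** For some $\epsilon_1>0$ and all $i\ne i'$,
$$\sum_{j\in S_i}\sum_{l\in S_{i'}}\frac{A_{jl}^2}{\hat d_j\hat d_l}\le\epsilon_1.$$

**Assumption A3.** For some $\epsilon_2>0$, all $i$ and all $j\in S_i$,
$$\frac{e_j}{\hat d_j}\le\epsilon_2\Bigg(\sum_{l,m\in S_i}\frac{A_{lm}^2}{\hat d_l\hat d_m}\Bigg)^{-1/2}.$$

The last keeps each inside degree from falling far below its cluster's average.

**Assumption A4.** For some $C>0$, all $i$ and all $j\in S_i$, we have $\hat d_j\ge\frac{1}{Cn_i}\sum_{l\in S_i}\hat d_l$.

**Theorem 1 (Ng, Jordan and Weiss).** *Assume A1–A4, put $\epsilon=\sqrt{k(k-1)\epsilon_1+k\epsilon_2^2}$, and suppose that $\delta>(2+\sqrt2)\epsilon$. Then there are orthonormal $r_1,\dots,r_k\in\mathbb{R}^k$ with*

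$$\frac1n\sum_{i=1}^k\sum_{j\in S_i}\|y_j-r_i\|^2\le4C\big(4+2\sqrt k\big)^2\frac{\epsilon^2}{(\delta-\sqrt2\,\epsilon)^2}.\tag{1}$$

In place of A2 and A3, we need only know that the random walk with transition matrix $D^{-1}A$ (cf. [6]) is unlikely to change clusters in one step.

**Assumption A3′.** For some $\eta\in[0,1)$ and all $j$, we have $e_j\le\eta d_j$, or equivalently $\hat d_j\ge(1-\eta)d_j$.

**Theorem 2.** *Assume A1, A3′ and A4. Then there are orthonormal $r_1,\dots,r_k\in\mathbb{R}^k$ with*

$$\sum_{i=1}^k\frac1{n_i}\sum_{j\in S_i}\|y_j-r_i\|^2\le\frac{16\,Ck\,\eta^2}{(1-\eta)^3\,\delta^2}.\tag{2}$$

### 3.3 Proofs

**Proof of Theorem 2.** Put $\gamma=(1-\eta)\delta$.

*Step 1: $1-\lambda_{k+1}\ge\gamma$.* The span of $x_1,\dots,x_{k+1}$ has dimension $k+1$, so it contains a unit vector $z$ for which $f=D^{-1/2}z$ satisfies the $k$ linear conditions $\sum_{j\in S_i}\hat d_jf_j=0$. These say that each block of $\hat D^{1/2}f$ is orthogonal to the top eigenvector of the corresponding $\hat L^{(ii)}$. Hence

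$$1-\lambda_{k+1}\ \ge\ z^T(I-L)z\ =\ f^T(D-A)f\ \ge\ f^T(\hat D-\hat A)f\ \ge\ \delta\,f^T\hat Df\ \ge\ \gamma\,f^TDf\ =\ \gamma .$$

The second inequality discards the terms between clusters from $f^T(D-A)f=\frac12\sum_{j,l}A_{jl}(f_j-f_l)^2$. The third is A1, and the fourth is A3′.

*Step 2: each $u_i$ is close to the column space of $X$.* Fix $i$ and let $g=(D-A)\mathbf 1_i$. Then

$$g_j=e_j\quad(j\in S_i),\qquad\qquad g_j=-\sum_{l\in S_i}A_{jl}\quad(j\notin S_i).$$

In both cases $|g_j|\le e_j\le\eta d_j$. By the symmetry of $A$, we also have $\sum_j|g_j|=2\sum_{j\in S_i}e_j\le2\eta v_i$. Since $(I-L)u_i=D^{-1/2}g/\sqrt{v_i}$,

$$\|(I-L)u_i\|^2=\frac1{v_i}\sum_j\frac{g_j^2}{d_j}\le\frac{\eta}{v_i}\sum_j|g_j|\le2\eta^2.\tag{3}$$

In the eigenbasis, the left side is $\sum_m(1-\lambda_m)^2(x_m^Tu_i)^2$. Keeping the terms with $m>k$ and using Step 1, we get

$$1-\|X^Tu_i\|^2=\sum_{m>k}(x_m^Tu_i)^2\le\frac{2\eta^2}{\gamma^2}.\tag{4}$$

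*Step 3: rotate and normalize.* Take a singular value decomposition $U^TX=P\operatorname{diag}(\tau_1,\dots,\tau_k)\,Q^T$. Each $\tau_i$ lies in $[0,1]$, because $U$ and $X$ have orthonormal columns. Let $r_1,\dots,r_k$ be the rows of the orthogonal matrix $R=PQ^T$. Then $\operatorname{tr}(R^TU^TX)=\sum_i\tau_i$, so (4) gives, in the Frobenius norm,

$$\|X-UR\|_F^2=2\sum_i(1-\tau_i)\le2\sum_i(1-\tau_i^2)=2\sum_i\big(1-\|X^Tu_i\|^2\big)\le\frac{4k\eta^2}{\gamma^2}.\tag{5}$$

For $j\in S_i$, row $j$ of $X-UR$ is $t_jy_j-w_jr_i$, where $w_j=\sqrt{d_j/v_i}$. As $y_j$ and $r_i$ are unit vectors, two uses of the triangle inequality give

$$w_j\|y_j-r_i\|\le|w_j-t_j|+\|t_jy_j-w_jr_i\|\le2\|t_jy_j-w_jr_i\|.\tag{6}$$

By A4 and A3′, $d_j\ge\hat d_j\ge(1-\eta)v_i/(Cn_i)$, so $w_j^2\ge(1-\eta)/(Cn_i)$. Squaring (6) and summing over all points yields

$$\frac{1-\eta}{C}\sum_i\frac1{n_i}\sum_{j\in S_i}\|y_j-r_i\|^2\le4\|X-UR\|_F^2\le\frac{16k\eta^2}{\gamma^2},$$

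which is (2). ∎

**Proof of Theorem 1.** The sum in A3 is $\|\hat L^{(ii)}\|_F^2$, which is at least $1$ because $1$ is an eigenvalue of $\hat L^{(ii)}$. So $e_j\le\epsilon_2\hat d_j$, and A3′ holds with $\eta=\epsilon_2/(1+\epsilon_2)$. The eigenvalues of $\hat L^{(ii)}$ are at least $-1$, so $\delta\le2$ and $\epsilon_2\le\epsilon<\delta/(2+\sqrt2)<1$. Since $n_i\le n$ and $k\epsilon_2^2\le\epsilon^2$, Theorem 2 gives

$$\frac1n\sum_i\sum_{j\in S_i}\|y_j-r_i\|^2\le16\,C(1+\epsilon_2)\frac{k\epsilon_2^2}{\delta^2}\le32\,C\,\frac{\epsilon^2}{\delta^2}.\tag{7}$$

This implies (1), because $32\le4(4+2\sqrt k)^2$ and $0<\delta-\sqrt2\,\epsilon\le\delta$. ∎

## 4 An example

Dropping A2 enlarges the class of affinity matrices covered. Take $k\ge2$ clusters of equal size $m\ge2$, with $n=km$ even, and let $0<\eta<1$. Give distinct points in the same cluster affinity $(1-\eta)/(m-1)$. Pair each point with one point of another cluster, give each such pair affinity $\eta$, and set all other entries to zero.

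Summing A2 over ordered pairs of clusters shows that $\epsilon^2\ge n\eta^2/(1-\eta)^2$. Theorem 1 requires $\epsilon<1$, so it does not apply once $\eta\ge1/\sqrt n$. However, A1, A3′ and A4 hold with $\delta=C=1$. Theorem 2 therefore bounds the left side of (1) by $16\eta^2/(1-\eta)^3$, whatever the values of $n$ and $k$.

## 5 Discussion

A perturbation proof of Theorem 1 has two tasks before it can rotate and normalize. It must bound $L-\hat L$, both off the diagonal blocks and on them, where the normalization has changed. This is the purpose of A2 and of the weight in A3. It must then import a theorem comparing the eigenspaces of two matrices. Using a more recent theorem such as [11] makes that citation more convenient, but leaves both tasks in place. In our proof, Steps 1 and 2 replace both the estimate and the imported theorem, including its proof. They need no lower bound on $\lambda_k$ and no condition relating $\eta$ to $\delta$.

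Several ingredients come from earlier work:

- The vectors $u_i$ and their expansion in the eigenbasis are taken from [9, 5].
- Step 1 is the usual Courant–Fischer dimension count.
- The passage from (3) to (4) is the textbook residual bound for a single vector, the elementary case of the theory of Davis and Kahan [4].
- The matrix $R$ is the orthogonal Procrustes solution [10], and (6) is a standard inequality. Mizutani [7] likewise aligns $X$ with $U$ and normalizes the rows in this way.
- Boedihardjo, Deng and Strohmer [2] use the ratio of the largest outside degree to the internal eigengap in a perturbation analysis of the unnormalized Laplacian.

What we add is the estimate (3), and the observation that together with Step 1 it gives the whole of Theorem 1. The Rayleigh quotient $u_i^T(I-L)u_i$ used in [9, 5, 7] records only the total weight leaving $S_i$, and would put $\eta/\gamma$ on the right side of (4). The residual also uses the fact that no single point has much weight outside its cluster, and this supplies the second factor of $\eta/\gamma$.
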